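# The Exact Cost of Executing an Allocation in a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active exploration, an agent decides how often each state-action pair should be sampled and must then realize this allocation along one trajectory. In a multi-armed bandit this is a matter of rounding. In a Markov decision process (MDP) it has been analyzed through the mixing of a stationary policy. We determine its cost over all history-dependent policies. In any communicating MDP and for any stationary allocation $\lambda$, playing each pair $e$ at least $n\lambda(e)$ times takes $n+(1\pm\varepsilon)W(\lambda)\sqrt n\pm\widetilde O(C/\varepsilon^4)$ steps in expectation. Here $W(\lambda)$ is the expected optimal-transport cost of an explicit Gaussian vector, and $C$ is the time needed to try every pair once. No spectral gap or minimal probability appears, and a policy based on linear programming attains the bound. We extend the formula to convex accuracy criteria and show that the same coefficient is attainable when the dynamics is unknown.

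## 1 Introduction

*Executing an allocation* is the step of active exploration that turns sampling proportions into samples. In a multi-armed bandit (MAB), rounding the prescribed counts upward wastes at most one pull per arm (see Pukelsheim, 2006, Ch. 12). In an MDP the samples must lie on one random trajectory. A survey boat that drifts with the current fills its quota at some sites while others are still short, and it needs extra moves to return to them.

Tarbouriech and Lazaric (2019), who introduced active exploration in MDPs, single out this step as what separates the two settings. They execute an allocation by running its stationary policy for $n$ steps. This causes a tracking error of order $1/\sqrt n$ that grows with the inverse spectral gap. They propose a heuristic to enlarge the gap and ask whether the difficulty is intrinsic. We compute the part of it that is.

Our results are the following: **1)** we determine the optimal overhead of executing any allocation, with leading constant one and an additive error of polylogarithmically many tours of the MDP, and we give an efficient policy that attains it (Thm. 1); **2)** we show that for a convex accuracy criterion, the optimal time to second order is given by the usual convex relaxation with Gaussian noise added to its flow constraints, provided the criterion determines the allocation (Thm. 2, Cor. 1); **3)** we attain the same overhead without knowing the dynamics, up to a polynomial additive term (Thm. 3).

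**Related work.** Cheung (2019) obtains worst-case regret $\widetilde O(n^{-1/2})$ for concave objectives in communicating MDPs. Tarbouriech et al. (2021) collect $n$ prescribed samples in $\widetilde O(nD+D^{3/2}S^2A)$ steps, for $S$ states, $A$ actions and diameter $D$. Flow relaxations give the first-order cost of navigation and coverage (Al Marjani et al., 2021; Al-Marjani et al., 2023; Wang, 2026), and Mutný et al. (2023) use feedback to track an episodic design. None of these results identifies the optimal second-order term.

For deterministic dynamics our problem is a postman problem, and the transport formula extends that of Edmonds and Johnson (1973). Without control it is a blanket-time problem, which Ding et al. (2012) relate to Gaussian maxima for reversible chains. Gaussian limits of empirical transport costs are given by Sommerfeld and Munk (2018). Second-order terms for sequential design without dynamics are studied in arXiv:2612.34882.

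We borrow several ideas. Correcting the noise late comes from re-solving in revenue management (Reiman and Wang, 2008). Solving one assignment problem per scale goes back to Frieze et al. (1982), and lowering resistances by shortcuts to Anari and Oveis Gharan (2015). Our local-time estimate is that of Kahn et al. (2000).

## 2 Preliminaries

**Allocations in MDPs.** The MDP has $S\ge2$ states, at most $A$ actions per state, and starting state $\bar s$. Let $\mathcal E$ be the set of state-action pairs. A pair $e$ has state $s(e)$ and next-state distribution $p_e$. We write $\mathbf 1_s$ for the point mass at $s$, and vector inequalities are coordinatewise.

A *flow* is a vector $x\in\mathbb R_+^{\mathcal E}$. Its mass and drift are
$$|x|=\sum_e x(e),\qquad Bx=\sum_e x(e)\,(p_e-\mathbf 1_{s(e)}).$$
A *circulation* is a flow with $Bx=0$. An *allocation* is a circulation of mass one, that is, a stationary state-action distribution.

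**Assumption 1.** The MDP is communicating with diameter $D$: any state can be reached from any other in at most $D$ expected steps.

**Assumption 2.** The transitions $p_e$ are known.

We remove Asm. 2 in Sect. 4. Let $s_t$ be the state after $t$ steps, and let $T_t(e)$ count the plays of $e$ so far. A *target* is a nonempty, closed, convex and upward-closed set $\mathcal K$ of flows. Its cost is
$$\tau^\star(\mathcal K)=\inf_\pi\mathbb E_\pi\big[\min\{t:T_t\in\mathcal K\}\big],$$
where $\pi$ ranges over randomized history-dependent policies. We write $\tau^\star(n,\lambda)$ when $\mathcal K=\{x\ge n\lambda\}$, for real $n\ge0$.

A *tour* starts at $\bar s$, plays every pair and returns to $\bar s$. Let $C$ be the least expected length of a tour, so that $D/2\le C\le(SA+1)(D+1)$. Throughout, $\varepsilon\in(0,1]$ and $L=\log((n+2)SAD/\varepsilon)$. The letter $c$ and the $O(\cdot)$ notation stand for universal constants, except in Cor. 1, where the MDP is fixed.

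**Technical tools.** Flows correspond to stopping rules, as in Lovász and Winkler (1995).

**Proposition 1.** (a) The expected counts $y$ between integrable stopping times $t\le t'$ satisfy $By=\mathrm{law}(s_{t'})-\mathrm{law}(s_t)$. (b) If $y$ is a flow and $By=q-\mathbf 1_u$ for a distribution $q$, then an explicit rule started at $u$ stops with law $q$ in at most $|y|$ expected steps.

We let the $i$-th play of $e$ lead to $Y_{e,i}$, where the *stack entries* $Y_{e,i}\sim p_e$ are independent. For an integer flow $m$, put $\xi(m)=\sum_e\sum_{i\le m(e)}(\mathbf 1_{Y_{e,i}}-p_e)$. Telescoping gives
$$BT_t+\xi(T_t)=\mathbf 1_{s_t}-\mathbf 1_{\bar s}.\tag{1}$$

## 3 The Cost of an Allocation

### 3.1 A Transport Formulation

By (1), the plays made beyond $n\lambda$ must have a drift that cancels the noise $\xi$. For a zero-sum vector $z\in\mathbb R^S$, the least mass that cancels $z$ is
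$$\Psi(z)=\min\{|y|:y\ge0,\ By+z=0\}=\max_{h\in\mathcal H}\langle h,z\rangle,\tag{2}$$
where $\mathcal H=\{h:h(s(e))\le1+\langle p_e,h\rangle\ \text{for all }e\}$ and the second equality is linear programming duality. The function $\Psi$ is subadditive and positively homogeneous. Since $[0,1]^S\subset\mathcal H$, and by Prop. 1(a),
$$\|z\|_1/2\le\Psi(z)\le D\|z\|_1/2.\tag{3}$$

For a flow $x$, let $G_x$ be a centered Gaussian vector with covariance $\Sigma_x=\sum_ex(e)(\operatorname{diag}p_e-p_ep_e^{\mathsf T})$. We define the *width*
$$W(x)=\mathbb E\,\Psi(G_x).$$
It is nondecreasing by Jensen's inequality, it is subadditive, and $W(nx)=\sqrt n\,W(x)$. It can be estimated by sampling $G_x$ and solving (2).

### 3.2 Shortcuts

A *network* is a nonnegative $S\times S$ matrix $X$ whose $u$-th row and $u$-th column have the same sum $X(u)$. Its energy and cost are
$$\mathcal D_X(f)=\tfrac12\sum_{u,v}X(u,v)(f(u)-f(v))^2,\qquad \operatorname{cost}(X)=\sum_u\Psi\Big(\sum_vX(u,v)(\mathbf 1_u-\mathbf 1_v)\Big).$$
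We call $X$ *$k$-conductive* if $\mathcal D_X(f)\ge k(f(u)-f(\bar s))^2$ for all $f$ and $u$.

A *relocation* from $u$ moves the agent to a state with law $X(u,\cdot)/X(u)$ by the rule of Prop. 1(b). Performing on average $X(u)$ relocations from each $u$ takes at most $\operatorname{cost}(X)$ expected steps.

**Lemma 1.** Linear programming yields a $1$-conductive network $X^\star$ with $\operatorname{cost}(X^\star)\le32\,C\log_2^2S$, and a circulation $\mu\ge1$ with $|\mu|\le C$.

We set $\Theta=\operatorname{cost}(X^\star)+|\mu|$. The network has two analytic uses.

**Lemma 2.** Every circulation $\rho$ satisfies $W(\rho)\le8\sqrt{|\rho|\,\Theta\log2S}$.

Call a convex function $U$ on zero-sum vectors *admissible* if $U(z+z')\le U(z)+\Psi(z')$ for all $z,z'$. In particular, $\Psi$ is admissible.

**Lemma 3.** For admissible $U$, an integer flow $m$, $\alpha\in(0,1/2]$ and either sign,
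$$\big|\mathbb EU(\pm\xi(m))-\mathbb EU(G_m)\big|\le2\alpha W(m)+c\,\Theta\sqrt{\log2S}\,\log(|m|+2)/\alpha .$$

Lem. 3 needs no lower bound on $m(e)$ or on the transition probabilities.

### 3.3 Execution Algorithm

A *sweep* with parameters $(\rho,X,k)$, where $\rho$ is a circulation, uses a virtual clock. While the agent is at $u$, each pair $e$ of $u$ is played at rate $\rho(e)$, and a relocation is launched at rate $kX(u)$. Plays and relocations take no virtual time. The sweep starts at $\bar s$ and ends when the virtual time spent at $\bar s$ reaches one.

Let $N(e)$ count the *direct* plays, those made outside relocations. Let $Z$ be the sum of $\mathbf 1_v-\mathbf 1_u$ over all relocations $u\to v$. A sweep *capped at $b$* is interrupted just before a direct play would violate $N\le b$.

**Lemma 4.** Let $X$ be $1$-conductive, $k\ge1$ and $\gamma\in(0,1]$. An uncapped sweep makes $kX(u)$ relocations from $u$ in expectation. With probability at least $1-cSAe^{-k\gamma^2/c}$,
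$$|N(e)-\rho(e)|\le\gamma\max\{\rho(e),k/2\}\ \text{ for all }e,\qquad \Psi(\p Z)\le4k\operatorname{cost}(X).$$

Here and below, a statement with $\pm$ is asserted for both signs, so the last bound applies to $Z$ and to $-Z$.

> **Algorithm 1: Sweep-and-Transport**
>
> **Input:** $n,\lambda,\varepsilon$.
>
> Set $\alpha=\varepsilon/10$, $\gamma=\alpha^2/2$, $J=\lceil\log_2(n+2)\rceil+1$ and $k=c_1L/\alpha^4$, with $c_1$ a large constant. Set $b_1=n\lambda+k\mu$.
>
> **For** episodes $j=1,\dots,J$:
> 1. Run a sweep $(b_j/(1+\gamma),X^\star,k)$ capped at $b_j$. Let $N_j$ be its direct plays and $r_j=b_j-N_j$.
> 2. The episode *succeeds* if the sweep is not interrupted and $r_j\le\alpha^2b_j$. Otherwise, collect each missing sample by a shortest-path trip and stop.
> 3. Let $y_j$ attain $\Psi(Br_j)$ in (2), and set $b_{j+1}=r_j+y_j+k\mu$.

**Theorem 1.** Under Asm. 1 and 2, for every allocation $\lambda$, every $n\ge0$ and every $\varepsilon\in(0,1]$,
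$$\big|\tau^\star(n,\lambda)-n-W(\lambda)\sqrt n\big|\le\varepsilon\,W(\lambda)\sqrt n+c\,CL^5/\varepsilon^4 .$$
Alg. 1 attains the upper bound and solves $O(S+L)$ linear programs of polynomial size.

**Sketch of the proof.** Every policy reveals the first $\lceil n\lambda(e)\rceil$ entries of each stack and must cancel their noise. Lem. 3 turns this into the lower bound. Alg. 1 reveals nearly all of this noise before it plans any correction, so it pays almost the same price as an agent that knows the noise in advance. The corrections are noisy too, but Lem. 2 shows that their widths decay geometrically. The full proof is in App. B.

**Remark (rate).** By (3), $W(\lambda)=0$ exactly when every pair in the support of $\lambda$ is deterministic. The overhead is then polylogarithmic in $n$. In all other cases it has order $\sqrt n$ even for the best policy. So the square-root rate of the tracking error is intrinsic to stochastic transitions, while its dependence on the spectral gap is not.

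**Remark (problem-dependent constants).** The additive term does not depend on $\lambda$, which may have zero entries or several recurrent classes. Lem. 2 gives $W(\lambda)=O(\sqrt{C\log^3 2S})$ for all $\lambda$. An additive term of order $C$ cannot be removed in general (Sect. 5).

## 4 Other Targets and Unknown Dynamics

**Convex targets.** For a target $\mathcal K$, we perturb the flow constraints of the usual relaxation:
$$V(z)=\min\{|x|:x\in\mathcal K,\ Bx+z=0\}.$$
This function is finite and admissible, because $\mathcal K$ is convex and upward closed. For $\mathcal K=\{x\ge n\lambda\}$ it equals $n+\Psi$.

**Theorem 2.** Under Asm. 1 and 2, let $b$ be a circulation such that $x\ge b$ for all $x\in\mathcal K$. Put $n=V(0)$, $v=\mathbb EV(G_b)$ and $\Delta=\varepsilon W(b)+cCL^5/\varepsilon^4$. Then
$$-\Delta\le\tau^\star(\mathcal K)-v\le\Delta+c\sqrt{(v-|b|)\,C\log^32S}.$$

**Corollary 1.** Fix an MDP satisfying Asm. 1 and 2, and a target $\mathcal K$ with a unique circulation $\rho$ of least mass. As $n\to\infty$,
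$$\tau^\star(n\mathcal K)=n|\rho|+\sqrt n\;\mathbb E\max_{h\in\partial V(0)}\langle h,G_\rho\rangle+o(\sqrt n).$$

The coefficient is the Gaussian width of the set of optimal dual potentials. For example, write $x(s)=\sum_ax(s,a)$ and take state demands $\mathcal K=\{x:x(s)\ge d(s)\ \forall s\}$. Then $\partial V(0)$ consists of the potentials $h$ in the optimal solutions of
$$\max\big\{\langle w,d\rangle:\ w\ge0,\ \ w(s(e))+h(s(e))\le1+\langle p_e,h\rangle\ \ \forall e\big\}.$$
Taking $d$ to be a stationary state distribution gives the cost of rounding it. Taking $d(s)=\sigma^2(s)$, the observation variance at $s$, gives the known-variance version of the worst-state criterion of Antos et al. (2010). For the averaged error $\sum_s\sigma^2(s)/x(s)$ with positive variances, the coefficient is zero (App. C).

**Unknown dynamics.** The transport step can be planned from the samples of the first sweep.

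**Theorem 3.** Under Asm. 1, there is a policy that knows only $\mathcal E,n,\lambda,\varepsilon$ and $D$, and achieves $T_t\ge n\lambda$ in expected time at most
$$n+(1+\varepsilon)W(\lambda)\sqrt n+\operatorname{poly}(S,A,D,L,1/\varepsilon).$$

By Thm. 1 this coefficient is optimal. Knowing the model therefore brings no gain at order $\sqrt n$.

## 5 Worked Examples

**Slow mixing.** The three-state example of Tarbouriech and Lazaric (2019, Fig. 1) has optimal allocations whose spectral gap tends to zero. It is deterministic, so $W=0$ and the overhead is polylogarithmic, uniformly over these allocations.

**No control.** Suppose each state has one action, and let $H(\cdot,u)$ be the expected hitting time of $u$. For $h\in\mathcal H$, the weights $w(u)=\lambda(u)(1+\langle p_u,h\rangle-h(u))$ form a distribution. The function $h-\sum_uw(u)H(\cdot,u)$ is harmonic, hence constant. Therefore
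$$W(\lambda)=\mathbb E\max_u\langle H(\cdot,u),G_\lambda\rangle .$$
The increments of this field have variance $2H(u,v)+2H(v,u)-1/\lambda(u)-1/\lambda(v)$. Applied to the chain of pairs, this formula gives the overhead of any irreducible stationary policy.

**A slippery ring.** Place $S$ states on a cycle. The actions *left* and *right* succeed with probability $1/2$ and otherwise leave the agent in place. A third action, *stay*, never moves. Here $C$ is of order $S$.

Let $\lambda$ be uniform on the moving actions. Then $\Psi(G_\lambda)=2\min_t\sum_i|g_i-t|$, with one independent $g_i\sim\mathcal N(0,1/(4S))$ per edge. The optimal overhead is thus $(1+o(1))\sqrt{2nS/\pi}$ when $S\to\infty$ and $n/(S\log^{10}S)\to\infty$. The stationary policy has commute times of order $S^2$, so its overhead for large $n$ is $\Omega(S\sqrt n)$.

If instead $\lambda$ is uniform on the *stay* actions, then $W(\lambda)=0$ and the overhead is at least $S-1$. This shows that the additive term of Thm. 1 is needed.

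## 6 Conclusion and Extensions

The cost of executing an allocation is the cost of transporting its noise, up to a factor $1\pm\varepsilon$ and $\widetilde O(\varepsilon^{-4})$ tours. Several questions remain: *(1)* we have not optimized the powers of $L$ and $\varepsilon$; *(2)* Cor. 1 assumes a unique optimal circulation, and without it the agent can also choose its noise; *(3)* we do not identify the next term when the width vanishes; *(4)* we take the target as given, whereas learning the variances adds a second source of Gaussian noise.

## A Proofs

**Proof of Prop. 1.** Part (a) is optional stopping for the martingale $\mathbf 1_{s_t}-BT_t$.

For (b), put $m(s)=q(s)+\sum_ay(s,a)$. At $s$, stop with probability $q(s)/m(s)$ and play $a$ with probability $y(s,a)/m(s)$. The hypothesis reads $m=\mathbf 1_u+mK$, where $K$ is the substochastic kernel of this rule. Hence the expected visit counts $\sum_t\mathbf 1_uK^t$ are at most $m$. The rule makes at most $|y|$ plays in expectation. Its stopping law is at most $q$ and has mass one, so it equals $q$. ∎

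For a network $X$, let $Q_Xf(u)=\sum_vX(u,v)(f(v)-f(u))$. This is the generator of the continuous-time chain with rates $X$.

**Lemma 5.** Let $X$ be $k$-conductive with $k>0$. For $u\ne\bar s$, let $\phi_u(x)$ be the probability that this chain, started at $x$, hits $u$ before $\bar s$. Then $Q_X\phi_u=\kappa_u(\mathbf 1_{\bar s}-\mathbf 1_u)$ for some $\kappa_u\ge k$. The functions $g_u=\phi_u/\kappa_u$ satisfy $0\le g_u\le1/k$ and $\mathcal D_X(g_u)\le1/k$, and
$$\Psi(z)\le2\operatorname{cost}(X)\max_u|\langle g_u,z\rangle|\quad\text{for all zero-sum }z.\tag{4}$$

*Proof.* Equality of row and column sums gives $\sum_uQ_Xf(u)=0$ and $\mathcal D_X(f)=-\langle f,Q_Xf\rangle$. The indicator of a closed class has zero energy, so the chain is irreducible. Since $Q_X\phi_u$ vanishes outside $\{u,\bar s\}$ and sums to zero, it has the stated form, with $\kappa_u=\mathcal D_X(\phi_u)\ge k$. The bounds on $g_u$ follow.

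The kernel of $Q_X^{\mathsf T}$ consists of the constants, and its range is the zero-sum space. So there is a vector $a$ with $\min_u a_u=0$ and
$$z=-Q_X^{\mathsf T}a=\sum_ua_u\sum_vX(u,v)(\mathbf 1_u-\mathbf 1_v).$$
Then $\Psi(z)\le\operatorname{cost}(X)\max_ua_u$, while $\langle g_u,z\rangle=a_u-a_{\bar s}$. This proves (4). ∎

**Proof of Lem. 1.** Let $\mu$ be a circulation of least mass with $\mu\ge1$. The expected counts of an optimal tour are feasible, so $|\mu|\le C$.

*Step 1 (one scale).* For each integer $m\le S$ we exhibit a doubly stochastic matrix $X_m$ with entries at most $2/m$ and cost at most $mC$. Minimizing the cost under these entry constraints is a linear program, so such a matrix can also be computed.

Run two independent optimal tours in succession. List the states in order of first visit as $v_1,\dots,v_S$ in the first tour and $v_{S+1},\dots,v_{2S}$ in the second. Let $t_i$ be the corresponding times, and let $i(u)\le S$ be the index of $u$. Draw $I$ independently and uniformly from $\{1,\dots,m\}$, and set $X_m(u,v)=\mathbb P(v_{i(u)+I}=v)$.

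The rows sum to one. Each state occurs twice in the list, so the entries are at most $2/m$. Since the two tours have the same law, column $v$ sums to
$$\mathbb E\,\#\{i\in(I,S+I]:v_i=v\}=\mathbb P(i(v)>I)+\mathbb P(i(v)\le I)=1.$$
By Prop. 1(a),
$$\operatorname{cost}(X_m)\le\mathbb E\sum_{i\le S}(t_{i+I}-t_i)=\mathbb E\sum_{i\le I}(t_{S+i}-t_i)\le mC.$$

*Step 2 (all scales).* Let $X_0(u,\bar s)=X_0(\bar s,u)=1/S$ for $u\ne\bar s$, with all other entries zero. A tour contains a round trip to each $u$, so $\operatorname{cost}(X_0)\le C$. Put
$$X'=X_0+\sum_jX_{8j}/(8j),$$
where $j$ runs over the numbers $1,2,4,\dots$ with $8j\le S$. Including $X_0$, there are at most $\log_2S$ terms, so $\operatorname{cost}(X')\le C\log_2S$.

Take $f$ with $f(\bar s)=0$ and sort its values as $f_1\ge\dots\ge f_S$. Under $X_{8j}$, each of the top $j$ states sends at least half its mass outside the top $2j$ states. Hence
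$$\mathcal D_{X_{8j}}(f)/(8j)\ge(f_j-f_{2j})^2/32.$$
Let $j_*$ be the first number in $1,2,4,\dots$ that exceeds $S/8$. Then $\mathcal D_{X_0}(f)\ge(f_{j_*})_+^2/8$.

Since $0\le f_1\le(f_{j_*})_++\sum_j(f_j-f_{2j})$, Cauchy–Schwarz gives $f_1^2\le32\log_2S\cdot\mathcal D_{X'}(f)$. The same holds for $-f$. Take $X^\star=32(\log_2S)X'$. ∎

A circulation $\rho$ induces the network $P_\rho(u,v)=\sum_a\rho(u,a)p_{(u,a)}(v)$. Its cost is at most $|\rho|$.

**Proof of Lem. 2.** Assume $\rho\ne0$ and put $k=|\rho|/\Theta$. The network $X=P_\rho+kX^\star$ is $k$-conductive and has cost at most $2|\rho|$. Its functions $g_u$ satisfy
$$\operatorname{Var}\langle g_u,G_\rho\rangle=\sum_e\rho(e)\operatorname{Var}_{p_e}(g_u)\le2\mathcal D_X(g_u)\le2/k.$$
By (4) and the Gaussian maximal inequality, $W(\rho)\le4|\rho|\sqrt{2/k}\sqrt{2\log2S}$. ∎

**Proof of Lem. 3.** We use Lindeberg's method with a multiplicative bound on the Hessian.

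*Step 1 (smoothing).* Give the zero-sum space the Euclidean norm $\|z\|=\sup\{\langle f,z\rangle:\mathcal D_{X^\star}(f)\le1\}$. Conductivity gives $\|\mathbf 1_u-\mathbf 1_{\bar s}\|\le1$. So each summand of $\pm\xi(m)$ has norm at most $2$.

Let $\zeta$ be a standard Gaussian vector for this norm, and put $w=\mathbb E\Psi(\zeta)$. Then $\operatorname{Var}\langle f,\zeta\rangle=\mathcal D_{X^\star}(f)$, and (4) gives $w\le2\Theta\sqrt{2\log2S}$. For $h\in\mathcal H$ we have $w\ge\mathbb E\langle h,\zeta\rangle_+=\sqrt{\mathcal D_{X^\star}(h)/2\pi}$. Thus $\Psi$, and therefore $U$, is $3w$-Lipschitz.

Set $M=|m|+2$ and $\theta=24(\log M)/\alpha$, and define
$$F_0(z)=\mathbb EU(z+\theta\zeta),\qquad F(z)=\mathbb EF_0(z+\theta\zeta).$$
Then $U\le F\le U+2\theta w$. Convexity and Gaussian integration by parts give $0\preceq\nabla^2F_0\preceq(3w/\theta)\mathrm{Id}\preceq w\,\mathrm{Id}$.

*Step 2 (stability of the Hessian).* Let $\|d\|\le R:=12\sqrt{\log M}$. Under the law of $d+\theta\zeta$, its log-likelihood ratio against $\theta\zeta$ is normal with mean $\|d\|^2/2\theta^2$ and variance $\|d\|^2/\theta^2$. It exceeds $\alpha$ with probability at most $1/M$. This is the calculation behind the Gaussian mechanism (Dwork and Roth, 2014). Integrating $\nabla^2F_0$ against the two laws, in both orders, gives
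$$e^{-\alpha}\nabla^2F(z)-\tfrac wM\mathrm{Id}\preceq\nabla^2F(z+d)\preceq e^{\alpha}\nabla^2F(z)+\tfrac wM\mathrm{Id}.\tag{5}$$

*Step 3 (replacement).* Let $\chi$ be one summand, and let $g$ be a centered Gaussian vector with the same covariance. Since $\mathbb E\|g\|^2\le4$, we have $\mathbb Ee^{\|g\|^2/16}\le\sqrt2$. Markov's inequality and Cauchy–Schwarz then give $\mathbb E[\|2g\|^2;\|2g\|>R]=O(1/M)$.

Let $\eta$ be any of $\chi$, $e^{\alpha}g$ and $e^{-\alpha}g$. Taylor's formula reads
$$\mathbb EF(z+\eta)-F(z)=\mathbb E\int_0^1(1-t)\nabla^2F(z+t\eta)[\eta,\eta]\,dt.$$
Put $q_\eta=\frac12\mathbb E\nabla^2F(z)[\eta,\eta]\ge0$. By (5), the right side lies between $e^{-\alpha}q_\eta-O(w/M)$ and $e^\alpha q_\eta+O(w/M)$. As $q_{e^{\pm\alpha}g}=e^{\pm2\alpha}q_\chi$, we get, for every $z$,
$$\mathbb EF(z+e^{-\alpha}g)-O(w/M)\le\mathbb EF(z+\chi)\le\mathbb EF(z+e^{\alpha}g)+O(w/M).$$

Replace the $|m|$ summands one at a time, and then replace $F$ by $U$. This places $\mathbb EU(\pm\xi(m))$ between $\mathbb EU(e^{-\alpha}G_m)$ and $\mathbb EU(e^{\alpha}G_m)$, up to $O(\theta w)$. By admissibility, both ends are within $2\alpha W(m)$ of $\mathbb EU(G_m)$. ∎

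**Proof of Lem. 4.** In virtual time the agent follows the chain with rates $P_\rho+kX$, which is $k$-conductive. Let $\ell_u$ be the total virtual time at $u$, so that $\ell_{\bar s}=1$.

By Lem. 5, excursions from $\bar s$ that reach $u$ occur at rate $\kappa_u\ge k$. Excursions from $u$ that reach $\bar s$ occur at the same rate. So $\ell_u$ is a sum of a Poisson$(\kappa_u)$ number of independent exponentials of rate $\kappa_u$, and
$$\log\mathbb Ee^{t(\ell_u-1)}=t^2/(\kappa_u-t)\qquad(t<\kappa_u).$$
Hence $\mathbb E\ell_u=1$, which proves the first claim. Taking $t=\pm\kappa_u\gamma/8$ gives $\mathbb P(|\ell_u-1|>\gamma/2)\le2e^{-k\gamma^2/24}$.

The count $N(e)$ is a Poisson process of rate $\rho(e)$ evaluated at $\ell_{s(e)}$. Its bound follows from monotonicity and the Poisson tail bounds at the two times $1\pm\gamma/2$.

Now take the functions $g_u$ of the network $X$ itself. In virtual time, $\langle g_u,Z\rangle-k(\ell_{\bar s}-\ell_u)$ evolves as a martingale with jumps at most one. Its predictable variation is at most $2k\max_v\ell_v$. By Freedman's inequality (van de Geer, 1995, Lem. 2.1), it reaches absolute value $k$ with variation at most $4k$ with probability at most $2e^{-k/10}$. Outside all these events, $|\langle g_u,Z\rangle|\le2k$ for every $u$. Then (4) bounds both $\Psi(Z)$ and $\Psi(-Z)$ by $4k\operatorname{cost}(X)$. ∎

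## B Proof of Thm. 1

### B.1 Lower bound

We argue in the setting of Thm. 2, which contains that of Thm. 1 with $b=n\lambda$ and $V=n+\Psi$. Let $\tau$ be an integrable stopping time with $T_\tau\in\mathcal K$. By (1), (3) and admissibility,
$$\tau\ge V\big(\xi(T_\tau)+\mathbf 1_{\bar s}-\mathbf 1_{s_\tau}\big)\ge V(\xi(T_\tau))-D.\tag{6}$$

Put $m=\lceil b\rceil\le T_\tau$. Enlarge the filtration by revealing the first $m(e)$ entries of every stack at time zero. Then $\xi(\max\{T_t,m\})$ is a martingale with bounded increments that starts at $\xi(m)$. Optional stopping, Jensen's inequality and Lem. 3 give
$$\mathbb E\tau\ge\mathbb EV(\xi(m))-D\ge\mathbb EV(G_m)-2\alpha W(m)-O(\Theta L^2/\alpha)-D.$$

Since $b\le m\le b+\mu$, we have $\mathbb EV(G_m)\ge\mathbb EV(G_b)$ and, by Lem. 2, $W(m)\le W(b)+O(\Theta L)$. Take $\alpha=\varepsilon/2$, and recall that $\Theta=O(CL^2)$ and $D\le2C$. This proves the lower bounds of both theorems.

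### B.2 Upper bound

Write $\Gamma=\Theta L^2/\alpha^4$, so that $J\Gamma=O(CL^5/\varepsilon^4)$.

**Step 1 (correctness).** Each $b_j$ is a circulation with $b_j\ge k$. By induction, the demand $d_j=(n\lambda-\sum_{i<j}N_i)_+$ not yet met by direct plays is at most $b_j-k\mu$. A successful episode has $N_j\ge b_j/2$, so $d_{j+1}\le(d_j/2-1)_+$. After $J$ successes no demand remains.

The flow $N_j$ is feasible for $\Psi(Br_j)$, and $r_j$ is feasible for $\Psi(-Br_j)$. Thus $|y_j|\le|N_j|$ and $\Psi(\pm Br_j)\le|b_j|$. It follows that $|b_j|\le M:=n+Jk\Theta$ for all $j$.

Couple each capped sweep with its uncapped version. Since $b_j/(1+\gamma)\ge k/2$, the event of Lem. 4 implies that the episode succeeds. For $c_1$ large enough, the probability $\beta$ of the complement satisfies
$$\beta J\big(2M+(n+SA)(D+1)\big)\le1.$$
The fallback takes at most $(n+SA)(D+1)$ expected steps, so it adds at most one to the expected time.

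**Step 2 (noise of one episode).** Condition on the past, and use fresh stacks for the direct plays of episode $j$. The cap ensures $N_j\le m:=\lfloor b_j\rfloor$. Given everything observed in the episode, the unused entries keep their original laws. So $\xi(N_j)$ is a conditional expectation of $\xi(m)$. For admissible $U$, Jensen's inequality and Lem. 3 give
$$\mathbb EU(\pm\xi(N_j))\le\mathbb EU(G_{b_j})+2\alpha W(b_j)+O(\Gamma).\tag{7}$$

A completed sweep ends at $\bar s$, so $Br_j=-BN_j=\xi(N_j)+Z$. Suppose in addition that $U\ge0$ and $U(0)\le n$. On the event of Lem. 4 we have $U(\pm Br_j)\le U(\pm\xi(N_j))+4k\Theta$. Outside it, $U(\pm Br_j)\le2M$. Therefore
$$\mathbb E\big[U(\pm Br_j);\text{success}\big]\le\mathbb EU(G_{b_j})+2\alpha W(b_j)+O(\Gamma).\tag{8}$$

**Step 3 (decay of the widths).** Let $y_j'$ attain $\Psi(-Br_j)$. Then $y_j+y_j'+k\mu$ is a circulation. On success $r_j\le\alpha^2b_j$, so Lem. 2 gives
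$$\begin{aligned}W(b_{j+1})&\le W(r_j)+W(y_j+y_j'+k\mu)\\&\le\alpha W(b_j)+\alpha\big(|y_j|+|y_j'|+k\Theta\big)+16\,\Theta\log(2S)/\alpha.\end{aligned}$$
Let $w_j=\mathbb E[W(b_j);\text{episode }j\text{ is run}]$. Applying (8) with $U=\Psi$ yields $w_{j+1}\le4\alpha w_j+O(\Gamma)$. Also $w_1\le W(n\lambda)+O(\Gamma)$, by Lem. 2. Hence
$$\sum_{j\le J}w_j\le\frac{W(n\lambda)}{1-4\alpha}+O(J\Gamma).$$

**Step 4 (total time).** We always have $|N_j|\le|b_j|$, and on success $|N_j|=|b_j|-|b_{j+1}|+|y_j|+k|\mu|$. So the number of direct plays is at most $n+Jk|\mu|+\sum_j|y_j|$, where the sum is over successful episodes. Relocations take at most $Jk\operatorname{cost}(X^\star)$ expected steps. By (8), the expected total time is at most
$$n+(1+2\alpha)\sum_jw_j+O(J\Gamma)\le n+(1+10\alpha)\sqrt n\,W(\lambda)+O(J\Gamma).\qquad∎$$

## C Convex Targets

**Proof of Thm. 2.** The lower bound is in App. B.1. For the upper bound, run one episode of Alg. 1 with $b_1=b+k\mu$, taking $\alpha$ to be a sufficiently small constant times $\varepsilon$. On failure, collect a circulation of $\mathcal K$ of mass $n$ by shortest-path trips.

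On success, put $z=Br_1$ and let $x\in\mathcal K$ attain $V(z)$. Then $b'=x-b+r_1$ is a circulation of mass at most $3M$, and $N_1+b'=x+k\mu\in\mathcal K$. Collect $b'$ using Thm. 1 with accuracy one.

The function $U=V-|b|$ is admissible and nonnegative, with $U(0)\le n$. The expected time is at most
$$|b|+\mathbb E\big[U(z)+2W(b');\text{success}\big]+O(CL^5/\varepsilon^4).$$
By (8) and $W(k\mu)=O(\Gamma)$,
$$\mathbb E[U(z);\text{success}]\le v-|b|+2\alpha W(b)+O(\Gamma),\qquad\mathbb E[\Psi(-z);\text{success}]\le2W(b)+O(\Gamma).$$

Adding to $x-b$ a flow that attains $\Psi(-z)$ gives a circulation. So Lem. 2 implies
$$W(b')\le\alpha W(b_1)+8\sqrt{(U(z)+\Psi(-z))\,\Theta\log2S}.$$
By Jensen's inequality and the arithmetic–geometric mean inequality,
$$\mathbb E[W(b');\text{success}]\le8\sqrt{(v-|b|)\,\Theta\log2S}+O(\alpha W(b)+\Gamma).$$
Since $\Theta=O(C\log^22S)$, the claim follows. ∎

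**Proof of Cor. 1.** Let $V'(z)=\max_{h\in\partial V(0)}\langle h,z\rangle$ be the directional derivative of $V$ at zero. The value function of $n\mathcal K$ is $nV(\cdot/n)$. Compactness and uniqueness give the following property:

(∗) If $x_i\in\mathcal K$, $Bx_i\to0$ and $|x_i|\to|\rho|$, then $x_i\to\rho$.

*Upper bound.* Fix $\delta\in(0,1)$ and let $\mathcal K_\delta=\mathcal K\cap\{x\ge(1-\delta)\rho\}$. By (∗), its value function agrees with $V$ near zero. Apply Thm. 2 to $n\mathcal K_\delta$ with $b=(1-\delta)n\rho$. Value functions are Lipschitz, so dominated convergence gives
$$v=n|\rho|+\sqrt{(1-\delta)n}\,\mathbb EV'(G_\rho)+o(\sqrt n).$$
The error in Thm. 2 is $O((\varepsilon+\sqrt\delta)\sqrt n)+o(\sqrt n)$. Let $n\to\infty$, and then $\varepsilon,\delta\to0$.

*Lower bound.* Take policies whose completion times $\tau_n$ have mean within one of the optimum, and put $\xi_n=\xi(T_{\tau_n})$. Then $\mathbb E\|\xi_n\|_2^2\le\mathbb E\tau_n=O(n)$. By (6) and convexity,
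$$\tau_n\ge n|\rho|+V'(\xi_n)-D.\tag{9}$$
Together with the upper bound, this gives $\mathbb E\big|\tau_n-n|\rho|\big|=O(\sqrt n)$. By (1) and (∗), $T_{\tau_n}/n\to\rho$ in probability. The convergence also holds in $L^1$, because $\tau_n/n$ converges in $L^1$.

Given the other stacks and the policy's randomness, $T_{\tau_n}(e)$ is a stopping time for the stack of $e$. Wald's second identity therefore gives
$$\mathbb E\|\xi_n-\xi(\lfloor n\rho\rfloor)\|_2\le\sum_e\big(\mathbb E\,|T_{\tau_n}(e)-\lfloor n\rho(e)\rfloor|\big)^{1/2}=o(\sqrt n).$$
By the central limit theorem and bounded second moments, $\mathbb EV'(\xi_n)/\sqrt n\to\mathbb EV'(G_\rho)$. Take expectations in (9). ∎

**The averaged error.** Let $\mathcal K=\{x:\sum_s\sigma^2(s)/x(s)\le1\}$ with all $\sigma^2(s)>0$. For $h\in\partial V(0)$, the flow $\rho$ minimizes $|x|+\langle h,Bx\rangle$ over $\mathcal K$. The optimality conditions give, on the support of $\rho$,
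$$1+\langle p_e,h\rangle-h(s(e))=|\rho|\,\sigma^2(s(e))/\rho(s(e))^2,$$
where the multiplier $|\rho|$ is found by summing against $\rho$. So the difference $f$ of two subgradients satisfies $\langle p_e,f\rangle=f(s(e))$ on that support. Then $\operatorname{Var}\langle f,G_\rho\rangle=\langle f^2,B\rho\rangle=0$, and the coefficient in Cor. 1 vanishes.

## D Proof of Thm. 3

Write $\omega=W(n\lambda)$, and let "poly" denote polynomials in $S,A,D,L,1/\varepsilon$.

**Step 1 (travel without a model).** With probability at least $1/2$, UCRL2 has regret at most $34DS\sqrt{At\log2t}$ after $t>1$ steps (Jaksch et al., 2010, Thm. 2). To reach a state $v$, run it with a fictitious self-loop of reward one at $v$ and zero reward elsewhere. Until $v$ is reached, the regret equals the elapsed time. With restarts, such a *trip* takes at most $D'=\operatorname{poly}(S,A,D)$ expected steps. We take $D'\ge D$.

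**Step 2 (playing an almost balanced flow).** Any integer flow $m$ can be played exactly, on fresh stacks, with at most $S(1+\|Bm+\xi(m)\|_1)$ trips. Process the states $u$ in turn. While $u$ has plays left, travel to $u$ and make remaining plays until reaching a state with none.

To count the trips, consider the multigraph of unused stack entries. Call in-degree minus out-degree the *surplus* of a state. The initial surplus vector is $Bm+\xi(m)$. A trail from $u$ that ends at $u$ exhausts it. Any other trail ends at a state of positive surplus and moves one unit of that surplus to $u$. Thus the total positive surplus never increases, and the part outside $u$ drops by one with each such trail. The bound follows.

**Step 3 (the policy).** Set $\delta=\varepsilon/(c_2S^2AD')$, $\gamma=\delta^2$ and $k=\lceil c_3SL/\delta^4\rceil$, for large constants $c_2$ and $c_3$. Let $X(u,\bar s)=X(\bar s,u)=1$ for $u\ne\bar s$, with other entries zero. This network is $1$-conductive, and its relocations can be carried out by trips.

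1. Run a sweep $(n\lambda/(1+\gamma),X,k)$ capped at $b=n\lambda+k$, and put $r=b-N$. If it is interrupted, or if $r\le2\gamma n\lambda+2k$ fails, collect all missing samples by trips and stop.
2. Estimate $\hat p_e$ from the first $\lfloor n\lambda(e)/2\rfloor+k$ entries of the direct-play stack of $e$. At most $2k$ of these are missing for each pair. Obtain them by trips, without changing $r$.
3. Let $\hat B$ and $\hat\Psi$ be defined from $\hat p$, and let $y$ attain $\hat\Psi(\hat Br)$. If the program is infeasible or $|y|>2D|r|$, set $y=0$.
4. Play $m=\lceil r+y\rceil$ as in Step 2.

The target is met because $N+m\ge n\lambda$.

Call the run *good* if the event of Lem. 4 holds and $\|\hat p_e-p_e\|_1\le\delta$ for all $e$. The second condition fails with probability at most $SA\,2^Se^{-k\delta^2/2}$. After the sweep, the expected remaining time is always at most $k\operatorname{poly}(n,S,A,D)$. For $c_3$ large, runs that are not good therefore add at most one to its mean. In what follows, expectations are restricted to good runs.

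**Step 4 (estimation error).** By (3),
$$\bar\sigma:=\sum_s\sqrt{\Sigma_{n\lambda}(s,s)}=\sqrt{\pi/2}\;\mathbb E\|G_{n\lambda}\|_1\le3\omega.$$
Put $E=\|(B-\hat B)r\|_1$. Each $\hat p_e$ uses at least $n\lambda(e)/2$ samples. So
$$\mathbb EE\le3\gamma\sum_{e,s}\sqrt{n\lambda(e)p_e(s)(1-p_e(s))}+4kSA\le3\gamma\sqrt{SA}\,\bar\sigma+4kSA=O(\delta\omega)+\text{poly}.$$

Let $h$ be dual feasible for $\hat\Psi$, with span $\mathrm{sp}(h)=\max h-\min h$. Then $h/(1+\delta\,\mathrm{sp}(h)/2)$ lies in $\mathcal H$, so its span is at most $D$. This forces $\mathrm{sp}(h)\le2D$, and hence $\hat\Psi\le(1+\delta D)\Psi$. In particular, the exception in item 3 does not occur on a good run.

We have $Br=Bb+\xi(N)+Z$. The first term has $\ell_1$ norm at most $2kSA$, and the last has expected $\ell_1$ norm at most $4kS$. The argument for (7) uses only the cap, and with $\alpha=\varepsilon/8$ it gives $\mathbb E\Psi(Br)\le(1+\varepsilon/4)\omega+\text{poly}$. For $c_2$ large,
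$$\mathbb E|y|\le(1+\delta D)\big(\mathbb E\Psi(Br)+D\,\mathbb EE\big)\le(1+\varepsilon/2)\omega+\text{poly}.$$

**Step 5 (total time).** Since $\hat B(r+y)=0$, we have $\|Bm\|_1\le2SA+E+\delta|y|$. Moreover $m\le2\gamma n\lambda+y+3k$. So, given $m$, the mean of $\|\xi(m)\|_1$ is at most
$$\sum_s\sqrt{\Sigma_m(s,s)}\le\sqrt{2\gamma}\,\bar\sigma+\sqrt{S(|y|+3kSA)}\le O(\delta\omega)+\delta|y|+\text{poly}.$$
By Step 2, the trips of item 4 take $O(\delta SD'\omega)+\text{poly}\le\varepsilon\omega/2+\text{poly}$ expected steps. The relocations and item 2 take poly expected steps. The remaining plays number $|N|+|m|\le n+|y|+\text{poly}$. Adding these bounds gives $n+(1+\varepsilon)\omega+\text{poly}$. ∎
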